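# INTERACTION SPLINE MODELS ON ARBITRARY DESIGNS: CONVERGENCE RATES AND EXACT MINIMAX CONSTANTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study Gaussian regression in hierarchical interaction spline models of order $r$ and smoothness $m$. The design is any probability measure $P$ on the unit cube, and the loss is squared $L^2(P)$ distance. We bound the minimax risk at each large sample size $N$ in terms of an explicit sum $S$ over dyadic boxes. Our main result gives the asymptotic risk with its exact constant, as a multiple of $(S/N)^{2m/(2m+1)}$. It assumes that the model has a single interaction of highest order $r\ge2$, that $S/(\log N)^{r-2}\to\infty$, and that $S$ is stable under small changes of scale. For every fixed $P$, the needed stability holds outside a set of sample sizes of logarithmic density zero. With two covariates, the formula therefore applies, outside that set, whenever the rate is slower than the univariate one. The proof rests on a Weyl law for tensor product kernels that remains valid for singular measures.

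## 1. Introduction

Suppose that we observe
$$y_i=f(\mathbf x_i)+\varepsilon_i,\qquad i=1,\dots,N,\tag{1}$$
where $\mathbf x_i\in[0,1]^d$ and the errors are independent $N(0,\sigma^2)$ variables, independent of the covariates. For large $d$, good estimates of $f$ require structural assumptions. The additive models of Stone (1985) retain the univariate rate $N^{-2m/(2m+1)}$, where $m$ is the order of smoothness, but exclude interactions. The interaction spline models of Wahba (1986) admit interactions up to some order $r$, taken from tensor products of Sobolev spaces. The question is how much these interactions cost.

Chen (1991) asserted that on a regular grid they leave the univariate rate unchanged. For $r\ge2$ this is not correct; see Example 1. Lin (2000) found the rate $\{(\log N)^{r-1}/N\}^{2m/(2m+1)}$ for a design density bounded away from zero and infinity. Kalogridis (2026) extends that analysis to general loss functions, and Cho and Liu (2026) treat individual effects.

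Covariates may, however, be nearly collinear or singularly distributed, and the cost then depends on their joint law. Eigenvalue asymptotics for tensor product kernels are known for continuous densities [Karol', Nazarov and Nikitin (2008)] and for certain products of singular measures [Karol' and Nazarov (2014), Rastegaev (2018)]. We know of no such result for a general measure.

In this article we express the cost through a sum $S$ of Hellinger affinities between histograms of the design and the uniform law. Theorem 1 gives upper and lower bounds for every design and every hierarchical model. They match when $S$ is not too small and does not fall abruptly. Theorem 2, the main result, gives the exact minimax constant under the three conditions in the abstract. It covers singular designs for which the usual leading term vanishes and the logarithm has a fractional power.

Several ideas are borrowed. Adaptive partitions for arbitrary measures go back to Birman and Solomjak (1967), and related sums over dyadic sets occur in Luecking (1987) and Kesseböhmer and Niemann (2022). Those works use one scale parameter. Here boxes of many shapes overlap, and the main task is to show that their contributions add. We also use the random chain argument of Lubell (1966) and the variational form of the effective dimension [see Pauwels, Bach and Vert (2018)]. The passage from eigenvalues to minimax constants follows Pinsker (1980) and Nussbaum (1985).

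Section 2 describes the models and the sum $S$. Section 3 states the results and deduces them from two spectral propositions, which are proved in Section 4.

## 2. Interaction spline models

Fix $m\ge1$ and $d$, and put $q=1/(2m)$. Let $W$ be the Sobolev space of order $m$ on $[0,1]$, with
$$\|f\|^2=\sum_{k=0}^{m-1}\Big(\int_0^1f^{(k)}\Big)^2+\int_0^1(f^{(m)})^2,$$
and let $\otimes^dW$ be the completed Hilbert tensor product.

A *model* is a family $\mathcal U$ of subsets of $\{1,\dots,d\}$ that contains all subsets of its members. Its order is $r=\max_{u\in\mathcal U}|u|\ge1$. The space $H\subset\otimes^dW$ consists of the sums $\sum_{u\in\mathcal U}f_u$, where $f_u\in\otimes^dW$ depends only on the coordinates in $u$.

The design is either fixed, with empirical measure $P$, or an i.i.d. sample from $P$. In both cases $P$ may depend on $N$. Write $\|f\|_P^2=\int f^2\,dP$, and define the minimax risk $\mathcal R_N$ and the factor $\Lambda_N$ by
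$$\mathcal R_N=\inf_{\hat f}\sup_{f\in H,\ \|f\|\le1}E\|\hat f-f\|_P^2=(\Lambda_N/N)^{2m/(2m+1)}.$$
Estimators may depend on $P$. For fixed designs the loss is Chen's prediction mean squared error. The univariate rate corresponds to bounded $\Lambda_N$.

The interaction spline $\hat f_\lambda$ minimizes $N^{-1}\sum(y_i-f(\mathbf x_i))^2+\lambda\|f\|^2$ over $H$. Thus we use one smoothing parameter and also penalize the polynomial part.

Define $T$ on $H$ by $\langle Tf,f'\rangle=\int ff'\,dP$. Let $\tau_i$ be its positive eigenvalues and $e_i$ its eigenfunctions, normalized in $L^2(P)$. With $F(t)=t/(1+t)$, put
$$D(\lambda)=\sum_iF(\tau_i/\lambda),\qquad \nu(\lambda)=\#\{i:\tau_i\ge\lambda\}.$$

Dyadic intervals are closed on the left and open on the right, except that they include the point 1 when it is an endpoint. A *box* of *shape* $j\in\{0,1,\dots\}^d$ is a product of dyadic intervals of lengths $2^{-j_i}$. Its *level* is $|j|=\sum j_i$. The box and its shape *belong to the model* if $\{i:j_i>0\}\in\mathcal U$. For a set $E$ of volume $|E|$, let
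$$a(E)=|E|^{1-q}P(E)^q.$$
By Hölder's inequality, $a$ is superadditive on disjoint sets. Let $A_j$ be the sum of $a(B)$ over the boxes of shape $j$ if $j$ belongs to the model, and let $A_j=0$ otherwise. Then $0\le A_j\le1$, and $A_j$ is nonincreasing in each coordinate. Our basic quantity is
$$S(n)=\sum_{|j|=n}A_j,\tag{2}$$
which is $O(n^{r-1})$.

There are $M_n=\binom{n+d-1}{d-1}$ shapes of level $n$. Define a random chain of shapes by $J_0=0$, where a step from $J_n=j$ increases coordinate $i$ by one with probability $(j_i+1)/(n+d)$.

**Lemma 1.** *$J_n$ is uniform on the shapes of level $n$. Hence $M_n^{-1}\sum_{|j|=n}X_j$ is nonincreasing in $n$ whenever $X_j$ is nonincreasing in each coordinate. In particular, $S(n)/M_n$ is nonincreasing.*

*Proof.* By induction, a shape $j$ of level $n+1$ has probability $\sum_ij_i/\{M_n(n+d)\}=1/M_{n+1}$. The average in question is $EX_{J_n}$. □

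## 3. Convergence rates

Put
$$L=\Big\lfloor\frac{\log_2N}{2m+1}\Big\rfloor,\qquad h=\lceil(\log_2L)^2\rceil.$$
Constants $c,C$ depend only on $m,d,\sigma$, unless subscripts indicate more.

**Theorem 1.** *The following hold for every model, every design and all $N\ge N_0(m,d,\sigma)$.*

*(a) $\Lambda_N\le C\bar S$, where $\bar S=S(L-h)+1/L$. The interaction spline with $\lambda=(\bar S/N)^{2m/(2m+1)}$ attains the corresponding risk bound.*

*(b) If $S(L+h)\ge1/L$, then $\Lambda_N\ge K^{-C}S(L+h)$, where $K=2+S(L-h)/S(L+h)$.*

**Theorem 2.** *Suppose that $r\ge2$ and that exactly one member of $\mathcal U$ has $r$ elements. Consider any sequence of sample sizes $N\to\infty$ and designs along which*
$$S(L)/L^{r-2}\to\infty,\qquad S(L+h)/S(L-h)\to1.\tag{3}$$
*Put $\kappa=\pi^{-r}(\log2)^{r-1}$. Then*
$$\mathcal R_N\sim(2m+1)^{1/(2m+1)}\Big\{\frac{m\kappa\sigma^2}{m+1}\,\frac{S(L)}N\Big\}^{2m/(2m+1)}.\tag{4}$$

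Both theorems follow from spectral estimates. We always write $\lambda=2^{-2m\ell}$, with $\ell$ real.

**Proposition 1.** *Let $L\ge L_0(m,d)$ and $|\ell-L|\le h/4$. Then $D(\lambda)\le C2^\ell\bar S$. If $S(L+h)\ge1/L$, then also $D(\lambda)\ge K^{-C}2^\ell S(L+h)$.*

**Proposition 2 (Weyl law).** *Under the assumptions of Theorem 2, if $\ell=L+o(h)$, then*
$$D(\lambda)\sim\kappa I\,2^\ell S(L),\qquad \nu(\lambda)\sim\kappa\,2^\ell S(L),\qquad\text{where } I=\int_0^\infty\frac{d\xi}{1+\xi^{2m}}.$$

*Proof of Theorem 1.* For $\|f\|\le1$ and $\lambda\ge1/N$,
$$E\|\hat f_\lambda-f\|_P^2\le C\{\lambda+D(\lambda)/N\}.\tag{5}$$
For fixed designs this is the usual calculation of bias and variance. For random designs it follows from Theorem 1 of Mourtada and Rosasco (2022), in its Hilbert space form. That theorem bounds the risk by
$$\{1+Q/(N\lambda)\}^2\{\lambda\|f\|^2+\sigma^2D(\lambda)/N\},$$
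where $Q$ bounds the diagonal of the reproducing kernel. The value of $\lambda$ in (a) has $\ell=L+O(\log L)$ and $2^\ell\bar S=N\lambda$. Proposition 1 therefore gives (a).

For (b), apply Assouad's lemma to the functions $\theta\sum_{\tau_i\ge\lambda}\pm e_i$, where $\theta^2=\min\{\lambda/\nu(\lambda),1/N\}$. They lie in the unit ball, and neighbors have Kullback–Leibler divergence at most $2/\sigma^2$. Hence
$$\mathcal R_N\ge c\min\{\lambda,\nu(\lambda)/N\}.$$
Take $\lambda=\{S(L+h)/N\}^{2m/(2m+1)}$. For $t\ge1$ we have $\nu(\lambda)\ge D(t\lambda)-2D(\lambda)/t$. Let $t$ be a sufficiently large fixed power of $K$. Since $K\le L^{d+1}$, Proposition 1 applies to both $\lambda$ and $t\lambda$. Since $q<1$, it gives $\nu(\lambda)\ge K^{-C}2^\ell S(L+h)=K^{-C}N\lambda$. □

*Proof of Theorem 2.* Choose $\lambda$ by
$$\lambda^{1+q}=\frac{m\kappa\sigma^2S(L)}{(m+1)(2m+1)N}.$$
Then $\ell=L+O(\log L)$, and the right side of (4) equals $(2m+1)\lambda$. By Proposition 2, the numbers $(\lambda/\tau_i)^q$ with $\tau_i\ge\lambda$ become uniformly distributed on $[0,1]$. The weights $w_i=(1-\sqrt{\lambda/\tau_i})_+$ therefore satisfy
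$$\frac{\sigma^2}N\sum w_i^2\sim2m\lambda,\qquad \frac{\sigma^2}N\sum w_i\sim(2m+1)\lambda.\tag{6}$$

*Upper bound.* Use $\sum w_i\hat\theta_ie_i$, where $\hat\theta_i$ is unbiased for $\int fe_i\,dP$. The squared bias is at most $\lambda$. For fixed designs, the empirical coefficients have variance $\sigma^2/N$, and (6) gives the result.

For random designs, fix $\epsilon>0$ and compute a spline $\tilde f$ from $\lceil\epsilon N\rceil$ observations. By (5), its risk is at most $C\lambda/\epsilon$. Let $\hat\theta_i$ be $\int\tilde fe_i\,dP$ plus the average of $(y-\tilde f(\mathbf x))e_i(\mathbf x)$ over the other $N'$ observations. Since $\sum_{\tau_i\ge\lambda}e_i^2\le Q/\lambda$, the total variance is at most $(\sigma^2\sum w_i^2+C/\epsilon)/N'$. Let $N\to\infty$ and then $\epsilon\to0$.

*Lower bound.* Give the coefficients of $f$ in the $e_i$ independent centered normal priors with variances
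$$v_i=(1-\epsilon)\frac{\sigma^2}N\frac{w_i}{1-w_i}.$$
By (6), $\sum v_i/\tau_i\to1-\epsilon$. Also $\max v_i/\tau_i\le\sigma^2/(4N\lambda)$. Bernstein's inequality shows that $\|f\|>1$ has prior probability at most $\exp(-c_\epsilon N\lambda)$. Estimators may be projected in $L^2(P)$ onto the unit ball of $H$, so this event contributes $o(\lambda)$ to their Bayes risk.

Given the design, the optimal Bayes risk is $\operatorname{tr}\{\operatorname{diag}(v_i^{-1})+N\hat G/\sigma^2\}^{-1}$. Here $\hat G$ is the empirical Gram matrix of the $e_i$ with $w_i>0$, and its mean is the identity. By convexity, the expected trace is at least $(1-\epsilon)\sigma^2N^{-1}\sum w_i$. Now apply (6). □

**Corollary 1.** *Let the design be random, with $P$ independent of $N$.*

*(i) There is a set $\mathcal N$ of logarithmic density one on which $1+\Lambda_N\asymp1+S(L)$. For a model as in Theorem 2, formula (4) holds along every sequence in $\mathcal N$ for which $\Lambda_N/L^{r-2}\to\infty$.*

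*(ii) $\mathcal R_N=O(N^{-2m/(2m+1)})$ if and only if $\sup_nS(n)<\infty$.*

*(iii) For a model as in Theorem 2, let $p$ be the density of the absolutely continuous part of the law of the $r$ covariates in the highest interaction. If $\int p>0$, then (4) holds through all integers $N$, with $S(L)\sim L^{r-1}\int p^q/(r-1)!$. If $\int p=0$, then $\Lambda_N=o(L^{r-1})$.*

*(iv) Suppose that the support of $P$ can be covered by $O(\epsilon^{-d_0})$ cubes of side $\epsilon$, where $d_0\ge1$. Put $k=\min(r,\lfloor d_0\rfloor)$. Then $\Lambda_N=O((\log N)^{k-1})$. This order is exact if some $u\in\mathcal U$ with $|u|=k$ has a marginal law that is not singular.*

*Proof.* (i) The sequence $\varphi(n)=\log\{(1+S(n))/M_n\}$ is nonincreasing and is $O(\log n)$. Hence
$$\sum_{M\le L\le2M}\{\varphi(L-h)-\varphi(L+h)\}=O(\log^3M).$$
All but $o(M)$ of these terms are at most $M^{-1/2}$. On the corresponding levels, $\{1+S(L+h)\}/\{1+S(L-h)\}\to1$. Let $\mathcal N$ consist of the sample sizes with these levels, and apply Theorems 1 and 2.

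(ii) Sufficiency is Theorem 1(a). Conversely, for every large $n$ there is a level $L\in[n/2,n]$ of the kind just found. Lemma 1 gives $S(n)\le CS(L)$, so (i) applies.

(iii) The histograms of that marginal law on dyadic cubes converge almost everywhere to $p$, and their $q$th powers are uniformly integrable. By monotonicity, $A_j\to\int p^q$ as all $r$ relevant coordinates of $j$ increase. Thus $S(n)/n^{r-1}\to\int p^q/(r-1)!$. Apply Theorem 2 or Theorem 1(a).

(iv) The upper bound is immediate if $k=r$. Otherwise order a shape so that $j_1\ge\dots\ge j_d$. At most $C_P2^{d_0j_{k+1}}\prod_{i\le k}2^{j_i-j_{k+1}}$ of its boxes have positive mass. Their union has volume at most $C_P2^{-(k+1-d_0)j_{k+1}}$, so $A_j$ decays exponentially in $j_{k+1}$. Summation gives $S(n)=O(n^{k-1})$. A marginal with absolutely continuous part $p$ gives $A_j\ge\int p^q$ for all shapes supported in $u$. Apply Theorem 1. □

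In particular, the univariate rate holds on every design whose support has upper box dimension below two, however large $d$ and $r$ are.

**Example 1 (Chen's grid).** Take an equally spaced grid with $N^{1/d}$ points on each axis, and let $2m>d$. Boxes of level at most $L+h$ have $P(B)\sim|B|$ uniformly. Thus $S(L\pm h)\asymp L^{r-1}$ and $\Lambda_N\asymp(\log N)^{r-1}$. The argument of Chen (1991) would give the univariate rate uniformly over the unit ball, which is impossible for $r\ge2$. The last integral in that paper diverges when it involves two or more variables.

**Example 2 (uniform marginals with shared digits).** Let $d=r=2$. The two covariates have fair binary digits, shared at the positions in a set $Z$ and otherwise independent. With $z(k)=\#(Z\cap[1,k])$,
$$S(n)=\sum_{k=0}^n2^{-(1-q)z(\min(k,n-k))}.$$
This is nondecreasing, so Lemma 1 gives the second condition of (3). Hence (4) holds through all $N$ whenever $S$ is unbounded.

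Suppose that $z(k)=\beta\log_2k+O(1)$ with $\beta>0$. Then $P$ is singular. The order of $\Lambda_N$ is $(\log N)^{1-\beta(1-q)}$, $\log\log N$ or $1$, according as $\beta(1-q)$ is less than, equal to or greater than one. For $\beta=3/2$, the same design gives $(\log N)^{1/4}$ when $m=1$ and the univariate rate when $m=2$.

If instead $Z=\{1,\dots,z_0\}$, the covariates agree to within $\epsilon=2^{-z_0}$. Then $\Lambda_N\asymp1+\epsilon^{1-q}\log N$, uniformly in $\epsilon$.

**Example 3 (stability is needed).** Let $d=r=2$ and $N=2^{(2m+1)L}$. Replicate equally the $2^L$ points of the Hammersley set, which has one point in each box of level $L$. Then $S(L)=L+1$. But the means at the design points have risk $\sigma^22^L/N$, so $\Lambda_N=O(1)$.

We do not determine the constant when there are several interactions of highest order, or when $S(L)=O(L^{r-2})$. Nor does Theorem 1 determine the rate at abrupt falls of $S$, or when $S<1/L$.

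## 4. Technical details

Throughout, $L$ is large and $|\ell-L|\le h/4$. Put $n_\pm=L\pm\lceil h/2\rceil$ and $\epsilon_L=L^d2^{-h/4}$. The latter is smaller than every power of $1/L$. For a box $B$, put
$$t_B=|B|^{2m-1}P(B)/\lambda=\{2^\ell a(B)\}^{2m}.$$

For a closed subspace $V\subset H$, let $D(V)$ denote $D(\lambda)$ computed on $V$. It increases with $V$, and it changes by a bounded factor under an equivalent norm. By concavity of $F$, it is subadditive over orthogonal sums. The reproducing property gives
$$D(\lambda)=\int\sup_{0\ne f\in H}\frac{f(\mathbf x)^2}{\|f\|_P^2+\lambda\|f\|^2}\,dP(\mathbf x).\tag{7}$$

We mostly use the equivalent *anchored norm* on $W$, whose square is $\sum_{k<m}f^{(k)}(0)^2+\int(f^{(m)})^2$. For a dyadic interval $I'$, let $W^\circ(I')$ consist of the functions that vanish off $I'$ and whose derivatives of order below $m$ vanish at both ends. Let $V_s(I')$ be the orthogonal complement in $W^\circ(I')$ of the spaces $W^\circ(I'')$, where $I''$ runs over the $2^s$ equal subintervals.

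The space $V_s(I')$ has dimension $m(2^s-1)$, and its members are polynomials of degree below $2m$ on each $I''$. It is the orthogonal sum of the spaces $V_1$ of the first $s$ generations of subintervals, starting with $I'$. The space $W$ is the orthogonal sum of the polynomials of degree below $2m$ and all the spaces $V_1(I')$.

The boxes of shapes $J_n$, $n_-\le n\le n_+$, will be called *chain boxes*. Each splits into two at the next level. By Lemma 1, for any nonnegative function $X$ on boxes,
$$\sum_{B:\ n_-\le\text{level}\le n_+}X(B)=(1+o(1))M_L\,E\sum_{\text{chain boxes}}X(B).\tag{8}$$

**Lemma 2.** *Let $Y(\ell)=\sum_B\min(1,t_B)$, summed over the boxes of the model. Then $D(\lambda)\le CY(\ell)$ and $Y(\ell)\le C2^\ell\bar S$.*

*Proof.* Take an orthonormal basis of $W$ that respects the decomposition above and includes the constant function. Its tensor products supply a basis of $H$. Each basis function is attached to a box $B$ of the model and is bounded by $C|B|^{m-1/2}1_B$. At most $(3m)^d$ are attached to one box. Subadditivity gives the first inequality.

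At level $n$, the contribution to $Y(\ell)$ is at most $M_n\min\{2^n,2^{2m\ell-(2m-1)n}\}$. Thus levels $n\le n_-$ and $n\ge n_+$ contribute at most $C\epsilon_L2^\ell$ in total.

The descendants of a chain box $B$ at depth $v$ contribute at most $\min\{2^v,2^{-(2m-1)v}t_B\}$. The sum over $v\ge0$ is at most $Ct_B^q=C2^\ell a(B)$. Hence
$$\sum_{\text{chain boxes of the model}}\min(1,t_B)\le C2^\ell A_{J_{n_-}}.\tag{9}$$
Apply (8) and Lemma 1. □

For lower bounds we look inside each box. Let $b\le(\log L)^{3/2}$ be a positive integer, and put
$$\tilde g(z)=z+b\min(z,1)+(8d+4)\log_2(1+z),\qquad g(k)=\lfloor\tilde g(k)\rfloor.$$
Apply $g$ to shapes coordinatewise. The *cells* of a box $B$ of shape $j$ are its subboxes of shape $g(j)$. Let $\alpha(B)\le a(B)$ be the sum of $a$ over these cells.

**Lemma 3.** *Let $\tilde S=\sum_{|k|=n_+}A_{g(k)}$. Then $\tilde S\ge(Cb)^{-d}S(L+h)$. If $r=d\ge2$ and $b,\epsilon>0$ are fixed, then $\tilde S\ge(1-\epsilon)S(L+h)-O(L^{d-2})$.*

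*Proof.* Let $\rho(v)$ be the length of $\{z\ge0:\lfloor\tilde g(z)\rfloor=v\}$. Then $\rho(v)\ge1/(Cb)$, and $\rho(v)\to1$ as $v\to\infty$ for fixed $b$.

For $z\in[0,\infty)^d$, put $k=\lfloor z\rfloor$ and $j=\lfloor\tilde g(z)\rfloor$. Then $A_{g(k)}\ge A_j$. If $|j|\le L+h$, then $0\le|j|-|k|\le h'$, where $h'=O(b+\log L)=o(h)$. Integration over $z$ gives
$$\sum_{n_+\le|k|\le L+h}A_{g(k)}\ \ge\sum_{n_++h'\le|j|\le L+h}A_j\prod_i\rho(j_i).$$
By Lemma 1, the left side is at most $(1+o(1))h\tilde S/2$. The right side involves $(1+o(1))h/2$ levels, each with $S(n)\ge(1-o(1))S(L+h)$. This proves the first claim. For the second, discard at each level the $O(L^{d-2})$ shapes that have a coordinate below a large fixed number. □

Let $B$ have shape $j$ and positive mass. A *slab of depth $t$* in direction $i$ is one of the $2^t$ equal pieces obtained by cutting $B$ in that coordinate. For each $i$ with $j_i\ge1$, remove from $B$:

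- the two outer slabs of depth $b$;
- every slab of depth $t$, $1\le t\le g(j_i)-j_i$, whose mass exceeds $2^{b-t/2}P(B)$.

The remaining *core* $E_B$ is a union of cells. There are at most $2^{t/2-b}$ slabs of the second kind for each $i$ and $t$. Therefore
$$|B\setminus E_B|\le5d\,2^{-b}|B|.\tag{10}$$
For two shapes, define
$$\delta(j,j')=\max\Big\{\big||j|-|j'|\big|,\ \max_i\min(j_i,j_i',|j_i-j_i'|)\Big\}.$$

**Lemma 4.** *Suppose that the cores of $B$ and $B'$ meet, and that $\Omega^{-1}\le a(B)/a(B')\le\Omega$. If $j,j'$ are their shapes, then*
$$P(B\cap B')\le C2^b\Omega^m\{1+\delta(j,j')\}^{-2d-1}\sqrt{P(B)P(B')}.$$

*Proof.* Write $\delta=\delta(j,j')$. If $|j'|=|j|+\delta$, then $P(B)/P(B')\le\Omega^{2m}2^{-\delta}$, and it suffices to use $P(B\cap B')\le P(B)$. The case $|j|=|j'|+\delta$ is symmetric.

Otherwise, after interchanging the boxes if necessary, some $i$ has $j_i\ge\delta\ge1$ and $j_i'-j_i\ge\delta$. Put
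$$t=\min\{j_i'-j_i,\ g(j_i)-j_i\}\ge\min\{\delta,(8d+4)\log_2(1+\delta)\}.$$
The intersection lies in a slab of $B$ of depth $t$ that meets $E_B$. Hence $P(B\cap B')\le2^{b-t/2}P(B)$. Multiply this by $P(B\cap B')\le P(B')$ and take square roots. □

### Proof of Proposition 1

The upper bound is Lemma 2. For the lower bound, take $b=\lceil C_1\log_2K\rceil$ and $\theta=2^{-b/4}$, where $C_1=C_1(m,d)$ is large. Since $K\le L^{d+1}$, this $b$ is admissible. Call a box of the model *good* if
$$\theta2^{-\ell}\le\alpha(B)\le a(B)\le2^{-\ell}.$$

*Step 1: counting good boxes.* Fix a chain for which $J_{n_+}$ belongs to the model. Starting at level $n_-$, bisect along the chain every box with $a(B)>2^{-\ell}$, stopping at level $n_+$ at the latest. By (9), the resulting partition has at most $2^{n_-}+C2^\ell A_{J_{n_-}}$ members. The sum of $\alpha$ over them is at least $A_{g(J_{n_+})}$.

A member with $a(B)>2^{-\ell}$ has level $n_+$, so
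$$a(B)=P(B)\{|B|/a(B)\}^{2m-1}\le2^{-h/4}P(B).$$
It follows that
$$A_{g(J_{n_+})}\le2^{1-h/4}+C\theta A_{J_{n_-}}+2^{-\ell}\#\{\text{good chain boxes}\}.$$
For other chains the left side is zero. Taking expectations gives
$$\tilde S\le C\epsilon_L+C\theta KS(L+h)+C2^{-\ell}\#\{\text{good boxes}\}.$$
By Lemma 3 and the choice of $b$, there are at least $cb^{-d}2^\ell S(L+h)$ good boxes. At least a fraction $1/d!$ of them have a common ordering of the coordinates of their shapes. Keep these, and label the coordinates so that $j_1\ge\dots\ge j_d$.

*Step 2: separation of shapes.* For two such shapes, let $\Delta=\max_i|j_i-j_i'|$. We claim that $\delta=\delta(j,j')\ge\Delta/d$.

Suppose not, and take the first $i_0$ with $|j_{i_0}-j_{i_0}'|>\delta$. One of these two coordinates, say $j_{i_0}$, is at most $\delta$. By the ordering, $j_i-j_i'\le\delta$ for every $i$. Some coordinate therefore has $j_i'-j_i=\Delta$. Thus $|j'|-|j|\ge\Delta-(d-1)\delta>\delta$, a contradiction.

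*Step 3: test functions.* For a good box, (10) gives
$$a(B\setminus E_B)\le(5d2^{-b})^{1/2}2^{-\ell}\le\theta2^{-\ell}/2.$$
Hence $a(E_B)\ge\theta a(B)/2$, and so $P(E_B)\ge(\theta/2)^{2m}P(B)$.

Let $\phi_B$ be a product of smooth cutoffs in the coordinates with $j_i\ge1$, chosen so that $1_{E_B}\le\phi_B\le1_B$. It belongs to $H$. We can arrange that its derivatives of order at most $m$ in each variable are bounded by $2^{Cb}|B|^{-m}1_B$. In this step use the equivalent norm formed from the $L^2$ norms of all these derivatives.

Intersecting boxes satisfy $|B\cap B'|\le2^{-\Delta/2}\sqrt{|B||B'|}$, and good boxes satisfy $\lambda|B|^{1-2m}\le\theta^{-2m}P(B)$. Together with Lemma 4 and Step 2, this shows that whenever the cores meet,
$$\int\phi_B\phi_{B'}\,dP+\lambda|\langle\phi_B,\phi_{B'}\rangle|\le2^{Cb}(1+\Delta)^{-2d-1}\sqrt{P(B)P(B')}.$$
For each $\mathbf x$, take $f=\sum_{B:\,\mathbf x\in E_B}\phi_B/P(B)$. The boxes in this sum have distinct shapes, and $(1+\Delta)^{-2d-1}$ is summable over $j'$. Schur's test gives $\|f\|_P^2+\lambda\|f\|^2\le2^{Cb}f(\mathbf x)$. By (7),
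$$D(\lambda)\ge2^{-Cb}\sum_B\frac{P(E_B)}{P(B)}\ge K^{-C}2^\ell S(L+h).\qquad\square$$

### Proof of Proposition 2

*Step 0: reduction.* By Lemma 2 and subadditivity, interactions of order below $r$ change $D$ by $O(2^\ell L^{r-2})$. They change $S$ by $O(L^{r-2})$. We may therefore assume that $d=r$ and $H=\otimes^dW$.

Replacing the factors $W$ by fixed subspaces of finite codimension also changes $D$ by $O(2^\ell L^{d-2})$. Indeed, the orthogonal complement is a finite orthogonal sum of subspaces of spaces $\phi(x_i)\cdot\otimes^{d-1}W$ with $\phi$ bounded, and Lemma 2 applies to each.

The original and anchored inner products agree on $\{f\in W^\circ([0,1]):\int f=0\}$. So we may use the anchored norm. Write $S=S(L)$. By (3) and Lemma 1, $S(n)\sim S$ uniformly for $|n-L|\le h$.

*Step 1: the contribution of a uniform box.* Fix a large integer $s$. Let $\mu_1\ge\mu_2\ge\cdots$ be the $m(2^s-1)$ eigenvalues of $\int v^2$ relative to $\|v\|^2$ on $V_s([0,1])$.

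The space $W^\circ([0,1])$ has codimension at most $2m$ in the space of sine series with $\int(f^{(m)})^2<\infty$. The eigenvalues on the latter are $(\pi k)^{-2m}$. On the complement of $V_s$ in $W^\circ([0,1])$, scaling gives $\int v^2\le(\pi2^s)^{-2m}\|v\|^2$. Consequently,
$$\{\pi(k+2m)\}^{-m}-(\pi2^s)^{-m}\le\sqrt{\mu_k}\le(\pi k)^{-m}.$$
This implies $|\pi k\mu_k^q-1|\le C(k^{-1}+k2^{-s})$, and hence
$$\sum_k|\mu_k^q-(\pi k)^{-1}|\le C.\tag{11}$$

For a box $B$, let $U_B$ be the tensor product of the spaces $V_s$ of its sides, and put $p_B=P(B)/|B|$. If $P$ were uniform on $B$, then $D(U_B)$ would equal $G(t_B)$, where
$$G(t)=\sum_{k_1,\dots,k_d}F(t\mu_{k_1}\cdots\mu_{k_d}).$$
In all cases, both $D(U_B)$ and $G(t_B)$ are at most $C_s\min(1,t_B)$.

We next show that, uniformly in $t>0$,
$$\sum_{n\in\mathbb Z}2^nG(2^{-2mn}t)=\{1+O(1/s)\}\kappa Is^dt^q.\tag{12}$$
The function $\Theta(y)=y^{-1}\sum_{n\in\mathbb Z}2^nF((2^{-n}y)^{2m})$ is smooth. It satisfies $\Theta(2y)=\Theta(y)$ and $\int_1^2\Theta(y)\,dy/y=I$. By (11) and comparison with integrals, uniformly in $y>0$,
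$$\sum_k\mu_k^q\Theta(y\mu_k^q)=sI/\pi+O(1),\qquad\sum_k\mu_k^q=s(\log2)/\pi+O(1).$$
The left side of (12) is $t^q\sum\beta\,\Theta(t^q\beta)$, where $\beta=(\mu_{k_1}\cdots\mu_{k_d})^q$ and the sum is over all indices. Apply the first identity to one index and the second to the others.

*Step 2: summing over boxes.* We claim that
$$\sum_BG(t_B)=\{1+O(1/s)+o(1)\}\kappa Is^d2^\ell S.\tag{13}$$
Here and below, $o(1)$ refers to $L\to\infty$ with all other parameters fixed.

Put $\Phi(t)=\sum_{n\ge0}2^nG(2^{-2mn}t)$, so that $G(t)=\Phi(t)-2\Phi(2^{-2m}t)$. Termwise differentiation gives $-C_st^{q-2}\le\Phi''(t)\le0$. Thus both $\Phi$ and $C_st^q-\Phi$ are concave, for a suitable $C_s$.

If $B',B''$ are the halves of $B$, then $(t_{B'}+t_{B''})/2=2^{-2m}t_B$. The two concavity properties give
$$0\le\Phi(t_B)-\Phi(t_{B'})-\Phi(t_{B''})-G(t_B)\le C_s2^\ell\{a(B)-a(B')-a(B'')\}.$$
Sum this over the chain boxes of levels below $n_+$. The errors telescope to $C_s2^\ell(A_{J_{n_-}}-A_{J_{n_+}})$.

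At level $n_+$, the bound $\Phi(t)\le C_st$ gives a total of at most $C_s2^{\ell-h/4}$. At level $n_-$, replacing $\Phi$ by the sum in (12) costs at most $C_s2^{n_-}\le C_s2^{\ell-h/4}$. After this replacement the total at level $n_-$ is $\{1+O(1/s)\}\kappa Is^d2^\ell A_{J_{n_-}}$. Now take expectations and use (8) and $S(n_\pm)\sim S$. The remaining levels are negligible, as in Lemma 2. This proves (13).

*Step 3: most boxes are almost uniform.* Fix large integers $R,b,j_0$ and a small $\eta>0$. Call a box of shape $j$ *typical* if:

1. $2^{-R}\le2^\ell a(B)\le2^R$;
2. $n_-\le|j|\le n_+$, all $j_i\ge j_0$, and at most one $j_i$ is below $\sqrt L$;
3. $\alpha(B)\ge(1-\eta)a(B)$.

We claim that
$$\sum_{B\text{ not typical}}\min(1,t_B)\le\{C2^{-R}+o(1)\}2^\ell S.\tag{14}$$
Boxes violating condition 1 contribute at most $Y(\ell-R)+2^{-2mR}Y(\ell+R)\le C2^{\ell-R}S$.

For condition 2, levels outside $[n_-,n_+]$ are negligible. If some $J_n$ violates a restriction on the coordinates, so does $J_{n_-}$. Only $O(L^{d-2})$ shapes of level $n_-$ do so. By (8) and (9), the contribution is $O(2^\ell L^{d-2})$.

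For condition 3, note that bisection reduces $a$ by a factor of at least $\sqrt2$. The chain boxes satisfying condition 1 therefore split into at most $4R+1$ families of disjoint boxes. Completing any such family to a partition by chain boxes shows that
$$\sum_{\text{family}}\{a(B)-\alpha(B)\}\le A_{J_{n_-}}-A_{g(J_{n_+})}.$$
By Lemma 3, the expectation of the right side is $o(S/M_L)$. A box satisfying condition 1 but not condition 3 has $a(B)-\alpha(B)\ge\eta2^{-R-\ell}$. By (8), there are $o(2^\ell S)$ such boxes. This proves (14).

Rescale a typical box to the unit cube, and let $p$ be the histogram density, on its cells, of the conditional law of $P$. Condition 3 says that $\int p^q\ge1-\eta$. Since
$$1+q(y-1)-y^q\ge c\min\{|y-1|,(y-1)^2\},\qquad y\ge0,$$
we obtain $\int|p-1|\le C\sqrt\eta$. The rescaled cells have sides at most $1/j_0$. The rescaled $U_B$ is a fixed finite-dimensional space of Lipschitz functions. Hence, for $v\in U_B$ and any union $E$ of cells of $B$,
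$$\Big|\int_Ev^2\,dP-p_B\int_Ev^2\Big|\le\zeta\,p_B\int_Bv^2,\qquad \zeta=C_s(\sqrt\eta+1/j_0).\tag{15}$$
We also have $\sup v^2\le C_s|B|^{-1}\int_Bv^2$. We take $\zeta\le1$.

*Step 4: upper bound.* Fix a residue class of shapes modulo $s$ in each coordinate. The corresponding spaces $U_B$ are orthogonal. Their sum is a tensor product of subspaces of finite codimension, so Step 0 gives
$$D(\lambda)\le\sum_{B\text{ in the class}}D(U_B)+o(2^\ell S).$$
For typical boxes, (15) gives $D(U_B)\le(1+\zeta)G(t_B)$. Average over the $s^d$ classes and use (13) and (14). This yields
$$\limsup\frac{D(\lambda)}{2^\ell S}\le(1+\zeta)\{1+O(1/s)\}\kappa I+C_s2^{-R}.\tag{16}$$

*Step 5: lower bound.* Put $s'=\lceil\sqrt s\rceil$, and keep the typical boxes in one residue class modulo $s+s'$. Their spaces $U_B$ are orthogonal in $H$.

Give $U_B$ the inner product $p_B\int_Bvv'+\lambda\langle v,v'\rangle$. Let $v_B$ be its reproducing kernel at $\mathbf x$, and put $k_B(\mathbf x)=v_B(\mathbf x)$. The function $k_B$ is the sum of the squares of an orthonormal basis, and $p_B\int_Bk_B=G(t_B)$. By (10) and (15),
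$$\int_{E_B}k_B\,dP\ge(1-\zeta-C_s2^{-b})G(t_B).\tag{17}$$

For each $\mathbf x$, take $f=\sum_{B:\,\mathbf x\in E_B}v_B$, omitting zero terms. The diagonal terms of $\|f\|_P^2+\lambda\|f\|^2$ are at most $(1+\zeta)k_B(\mathbf x)$. To control the others, put
$$X_{BB'}=\Big|\int v_Bv_{B'}\,dP\Big|\Big/\sqrt{k_B(\mathbf x)k_{B'}(\mathbf x)}.$$
Fix a large $\delta_0$, and take $j_0$ so large that $j_0>\delta_0$ and $g(j_0)-j_0\ge\delta_0$.

First suppose that $B\ne B'$ and $\delta(j,j')\le\delta_0$. Then $\Delta=\max_i|j_i-j_i'|\le\delta_0$, and $\Delta$ is a positive multiple of $s+s'$. After interchanging the boxes if necessary, $B\cap B'$ lies in a slab of $B$ of depth $\Delta$. This slab is a union of cells.

In the direction of the slab, $v_B$ is a polynomial of degree below $2m$ on each of $2^s$ equal intervals. So the slab carries at most a fraction $C2^{s-\Delta}$ of $\int_Bv_B^2$. By (15) and the Cauchy–Schwarz inequality,
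$$X_{BB'}\le C\{2^{(s-\Delta)/2}+\sqrt\zeta\}.$$
For fixed $B$, the sum over these $B'$ is at most $C2^{-s'/2}+C\delta_0^d\sqrt\zeta$.

For the remaining pairs, use $\sup v_B^2\le C_sk_B(\mathbf x)/P(B)$ and Lemma 4 to get
$$X_{BB'}\le C_{s,b,R}\{1+\delta(j,j')\}^{-2d-1}.$$
For fixed $j$, at most $C(1+\delta)^{2d}$ of our shapes $j'$ satisfy $\delta(j,j')\le\delta$. If $\delta\ge\sqrt L$, this follows by counting all shapes of level at most $n_+$. If $\delta<\sqrt L$, all but at most one of the $j_i$ exceed $\delta$. Each corresponding $j_i'$ lies within $\delta$ of $0$ or of $j_i$, and the restriction on $|j'|$ leaves $O(1+\delta)$ choices for the last coordinate. Thus these pairs contribute at most $C_{s,b,R}/\delta_0$ to each row sum.

Schur's test now gives
$$\|f\|_P^2+\lambda\|f\|^2\le(1+\chi)f(\mathbf x),\qquad \chi=C2^{-s'/2}+C\delta_0^d\sqrt\zeta+C_{s,b,R}/\delta_0.$$
Insert this in (7), apply (17), and average over the $(s+s')^d$ classes. By (13) and (14),
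$$\liminf\frac{D(\lambda)}{2^\ell S}\ge\frac{1-\zeta-C_s2^{-b}}{1+\chi}\Big[\Big(\frac s{s+s'}\Big)^d\{1-O(1/s)\}\kappa I-C_s2^{-R}\Big].$$
Here and in (16), first let $\eta\to0$ and $j_0\to\infty$. Then let $\delta_0\to\infty$, then $b,R\to\infty$, and finally $s\to\infty$. We obtain $D(\lambda)\sim\kappa I2^\ell S$.

*Step 6: the counting function.* The result just proved also applies with $t\lambda$ in place of $\lambda$, for every fixed $t>0$. Put $y_i=F(\tau_i/\lambda)$, and consider the measure on $[0,1]$ that assigns mass $y_i/(2^\ell S)$ to each $y_i$. Its integral of $1/\{y+t(1-y)\}$ is
$$D(t\lambda)/(2^\ell S)\to\kappa It^{-q}.$$
These functions of $y$ span a dense subspace of $C[0,1]$. The measures therefore converge weakly to the measure associated with the counting function $\kappa t^{-q}$, which has the same integrals. That limit has no atoms, so $\nu(\lambda)\sim\kappa2^\ell S$. □
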